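# A Global Sensorless Controller-Observer for Persistently Moving PMSMs with Uncertain Electrical Parameters and Unknown Mechanical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a torque controller and an observer for a nonsalient Permanent Magnet Synchronous Machine whose position, speed, flux amplitude, resistance and inductance are all unknown. No mechanical model is used. The parameters lie in known intervals, and the speed and torque reference are bounded and Lipschitz. If the inductance is uncertain, the reference must also have a Lipschitz derivative. The rotor may stop and reverse, provided that its speed, sampled by the controller's clock, is persistently nonzero.

Given a sufficiently large voltage bound, one tuning drives the position and parameter errors to zero from every initial condition, at a prescribed exponential rate. The speed error vanishes asymptotically. The torque error converges to zero with a sliding-mode current loop, and to an arbitrarily small band with a continuous one. Bounded noise and parameter drift leave residual errors that vanish with their size. The injected current is a rectified sinusoid of arbitrarily small amplitude.

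This replaces the regional, practical guarantee of Bosso, Tilli and Conficoni with a global, exact one, at the cost of a nonconvex minimization at each clock tick. We also show that uniform, noise-robust estimation requires persistent motion, and that a small unrectified sinusoid does not suffice.

**Keywords:** Nonlinear Observers · Excitation Design · Adaptive Control · Hybrid Systems · Sensorless Drives

## 1. Introduction

A sensorless drive must regulate the torque of a Permanent Magnet Synchronous Machine (PMSM) from stator voltages and currents alone. Model-based designs face two difficulties:

- the speed may vary quickly, under a load for which no model is available;
- the electrical parameters are uncertain, and some drift with temperature.

The first difficulty is well understood when resistance and inductance are known. The observer in [2] uses the fact that the rotor flux moves on a circle, and [3], [4] obtain global convergence when the radius is unknown. Clock-driven resets give semiglobal practical stability in [5] and robust global stability in [6]. In [7], a polynomial lifting yields algebraic reconstruction for a motor with known parameters.

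With unknown resistance, observability can fail. Bernard and Praly [8] show that up to six solutions may be indistinguishable, and they estimate the resistance by a scalar minimization. The adaptive controller in [9] has local guarantees and uses the mechanical model. Current injection is widely used for parameter identification; see the survey [10]. The recent method [11] extracts the position without electrical parameters, but its analysis takes the speed and the rotor-frame currents to be constant over a window.

The closest work is that of Bosso, Tilli and Conficoni [1], who treat both difficulties by designing the observer together with the current controller. Their Theorem 1 establishes regional practical asymptotic stability. We solve their problem with a different scheme and obtain the following improvements.

| | Theorem 1 of [1] | Theorem 1 below |
|---|---|---|
| Initial conditions | compact subsets of a proper region | all |
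| Unperturbed estimation error | converges to a small ball | converges to zero exponentially |
| Unperturbed torque error | converges to a small ball | converges to zero (sliding mode) |
| Tuning | depends on the initial set | independent of it |
| Speed | constant sign, away from zero | stops and reversals allowed |
| Inductance | known | in a known interval |
| Injection | large and fast enough | arbitrarily small, and of any period for the speeds of [1] |

We require some information that the equations in [1] do not use: intervals containing the parameters and a bound on the slope of the torque reference. An uncertain inductance also requires a bound on the second derivative of that reference. Our scheme is computationally heavier, and two of its tuning thresholds come from a compactness argument. As in [1], the outer speed loop is not analyzed. We know of no earlier global result for this problem with unknown resistance and no mechanical model.

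The main new idea is to give the injected current a *corner at a zero*. If the rotor is moving at that instant, a wrong estimate cannot both steer the current and explain the resulting measurements. We never need persistent excitation of the full regressor.

The other ingredients have precedents. We use the circle constraint of [2], a lifting as in [7], a minimization in the spirit of [8], and the information matrix of Kalman-like observers [12]. A small penalty on the distance from the prediction is standard in moving-horizon estimation [13], and the current law is a unit-vector sliding-mode controller [14]. Proving detectability only for the estimate in use follows Hespanha and Morse [15]. Lemma 1 is a dimension count akin to the eluder dimension of linear classes [16].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the design and its analysis. Section 5 examines which hypotheses are needed, and Section 6 concludes.

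## 2. Notation and Useful Results

### 2.1 Notation

We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $j$ and inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. All quantities are normalized. The $L^2$ norm on an interval $W$ is $\|\cdot\|_W$. States that jump are right-continuous, and differential relations hold almost everywhere. For nonzero $a,b$ we have

$$\left|\frac a{|a|}-\frac b{|b|}\right|\le\frac{2|a-b|}{|b|}.\tag{1}$$

### 2.2 A Dimension Count

The next lemma limits the number of large vectors that can each pass all earlier linear tests and fail the next one.

**Lemma 1.** *Let $\xi_0,\dots,\xi_D\in\mathbb R^D$, let $\eta\ge0$, and let $\|\cdot\|_0,\dots,\|\cdot\|_D$ be seminorms with $\|\xi\|_l\le C|\xi|$. Suppose that*

$$\|\xi_n\|_l\le\eta\quad(l<n),\qquad |\xi_l|\le C(\|\xi_l\|_l+\eta)\quad(0\le l\le D).$$

*Then $\min_l|\xi_l|\le 2C(D+1)(1+2C^2)^D\eta$.*

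*Proof.* Let $\xi_{\min}=\min_l|\xi_l|$. We may assume $\xi_{\min}>2C\eta$, so that $\|\xi_l\|_l\ge|\xi_l|/(2C)$. Choose a linear dependence $\sum_n a_n\xi_n/|\xi_n|=0$ with $\sum_n|a_n|=1$, and put $S_l=\sum_{n<l}|a_n|$. Isolating the $l$-th term and applying $\|\cdot\|_l$ gives

$$|a_l|/(2C)\le CS_l+\eta/\xi_{\min}.$$

Hence $S_{l+1}\le(1+2C^2)S_l+2C\eta/\xi_{\min}$. The claim follows from $S_0=0$ and $S_{D+1}=1$. ∎

### 2.3 Exact Differentiation

We use Levant's first-order differentiator [17] only for the speed estimate. For every $\Lambda>0$ there are positive $k_1,k_2,k_3$ with the following property. Let the real signal $f$ have a $\Lambda$-Lipschitz derivative, and let $\tilde f$ be measurable with $|\tilde f-f|\le\eta$. Then every Filippov solution of

$$\dot\chi_1=\chi_2+k_1|\tilde f-\chi_1|^{1/2}\operatorname{sgn}(\tilde f-\chi_1),\qquad \dot\chi_2=k_2\operatorname{sgn}(\tilde f-\chi_1)\tag{2}$$

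satisfies $|\chi_2-\dot f|\le k_3\sqrt\eta$ after a finite time.

## 3. Model Formulation and Problem Statement

We use the model of [1], written in terms of the stator flux $\lambda$:

$$\dot\lambda=u-Ri,\qquad \lambda=Li+\psi,\qquad \psi=\varphi\zeta,\qquad \dot\zeta=j\omega\zeta,\qquad|\zeta|=1.\tag{3}$$

Here $u,i\in\mathbb C$ are the stator voltage and current, $\zeta$ is the rotor position, and $\omega$ is the electrical speed. The parameters are the resistance $R$, the inductance $L$ and the rotor flux amplitude $\varphi$. With $p$ pole pairs, the torque and the measured current are

$$T_{\rm el}=\tfrac32p\langle j\psi,i\rangle,\qquad y=i+d,$$

where $d$ is a measurable noise.

The controller has a clock of period $\tau>0$ and arbitrary phase $t_0\in(0,\tau]$. For $k\ge0$, define the ticks $t_k=t_0+k\tau$, the windows $W_k=[t_k,t_{k+1})$ and the midpoints $c_k=t_k+\tau/2$.

**Assumption 1.** *There are positive constants $\omega_{\min},\omega_{\max},M$ and an integer $N\ge1$ such that:*

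*a) $|\omega|\le\omega_{\max}$, and $\omega$ is $M$-Lipschitz;*

*b) among any $N$ consecutive windows, at least one satisfies $|\omega(c_k)|\ge\omega_{\min}$.*

We call such a window *active*. Every speed allowed in [1] satisfies Assumption 1 with $N=1$, for every $\tau$.

**Assumption 2.** *The following conditions hold:*

*a) $L$ is constant, $R$ and $\varphi$ are Lipschitz, and $(R,L,\varphi)$ stays in a known box*
$$\Theta=[R_{\min},R_{\max}]\times[L_{\min},L_{\max}]\times[\varphi_{\min},\varphi_{\max}]\subset(0,\infty)^3;$$

*b) the torque reference satisfies $|T^*|\le T_0$ and is $T_1$-Lipschitz, and if $L_{\min}<L_{\max}$ it has a $T_2$-Lipschitz derivative, where $T_0,T_1,T_2>0$;*

*c) $u$, $y$, $T^*$ and $p$ are available to the controller;*

*d) $|d|,|\dot R|,|\dot\varphi|\le\nu$ for some $\nu\in[0,1]$.*

The setting of [1] corresponds to $L_{\min}=L_{\max}$ and $\nu=0$. The problem is to design a controller-observer that, from every initial condition:

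- reconstructs $\zeta$, $\omega$, $\varphi$, $R$ and $L$;
- makes $T_{\rm el}$ track $T^*$.

## 4. The Proposed Scheme

Fix a decay rate $\alpha>0$ and an injection amplitude $A>0$ with

$$A(L_{\max}-L_{\min})<\varphi_{\min}.\tag{4}$$

This places no lower bound on $A$, and no restriction at all when $L$ is known. By *the data* we mean $\alpha,A,\tau,p,\Theta$ and the constants in Assumptions 1 and 2b.

### 4.1 A Lifted Observer with Periodic Resets

Let $x=(\lambda,R,L,\varphi)\in\mathcal X:=\mathbb C\times\Theta$ and $\mu=|\lambda|^2-\varphi^2$. Define

$$Z(x)=(\mu,\ \lambda,\ R\lambda,\ L\lambda,\ R,\ L,\ R^2,\ RL,\ L^2,\ 1)\in\mathbb R^{13}.$$

Along $\dot\lambda=u-Ry$ with constant parameters, the last six entries are constant, and

$$\dot\mu=2\langle u,\lambda\rangle-2\langle y,R\lambda\rangle,\qquad \tfrac d{dt}(R\lambda)=Ru-R^2y,\qquad\tfrac d{dt}(L\lambda)=Lu-RLy.$$

These equations read $\dot Z=F(u,y)Z$, where the matrix $F$ is linear in $(u,y)$. The circle constraint is also linear in $Z$:

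$$|\lambda-Ly|^2-\varphi^2=\mu-2\langle y,L\lambda\rangle+|y|^2L^2=:H(y)Z(x).$$

Any product of three matrices of the form $F(u,y)$ vanishes. For bounded $u$ and $y$, the transition matrix of $F$ therefore satisfies

$$\|\Phi(s,t)\|\le C(1+|t-s|)^2.\tag{5}$$

The observer has states $\hat x=(\hat\lambda,\hat R,\hat L,\hat\varphi)\in\mathcal X$ and a symmetric matrix $P\succeq0$. Between ticks, $\hat R,\hat L,\hat\varphi$ are constant and

$$\dot{\hat\lambda}=u-\hat Ry,\qquad \dot P=-4\alpha P-F^TP-PF+H^TH.\tag{6}$$

The matrix $P$ does not jump, so

$$P(t)=e^{-4\alpha t}\Phi(0,t)^TP(0)\Phi(0,t)+\int_0^te^{-4\alpha(t-s)}\Phi(s,t)^TH^TH\,\Phi(s,t)\,ds.\tag{7}$$

At each tick, $\hat x(t_k)$ is reset to a minimizer over $x'\in\mathcal X$ of

$$J_k(x')=Z(x')^TP(t_k)Z(x')+\rho\,|Z(x')-Z(\hat x(t_k^-))|^2,\tag{8}$$

where $\rho\in(0,1]$. A minimizer exists because $J_k$ is continuous and coercive. To account for numerical error, we allow any point whose cost is within $\nu^2$ of the minimum.

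For fixed $(R',L')$, the cost is a strictly convex quadratic in the three real variables $(\mu',\lambda')$, subject to $\varphi_{\min}^2\le|\lambda'|^2-\mu'\le\varphi_{\max}^2$. The remaining search is over a rectangle, or over an interval when $L$ is known.

The flux estimate, position estimate and residual are

$$\hat\psi=\hat\lambda-\hat Ly,\qquad\hat\zeta=\hat\psi/\hat\varphi,\qquad \operatorname{res}=|\hat\psi|^2-\hat\varphi^2.$$

From now on, $Z=Z(x(t))$ and $\hat Z=Z(\hat x(t))$. Thus $\operatorname{res}=H\hat Z$, and $\dot{\hat Z}=F\hat Z$ between ticks. We measure the errors of the estimate and of the matrix $P$ by

$$z=\hat Z-Z,\qquad v=(Z^TPZ)^{1/2}.$$

The initialization $P(0)=0$ gives $v(0)=0$, but we do not require it.

For $x$ in a bounded set and every $\hat x\in\mathcal X$,

$$|\hat x-x|\le C|z|.\tag{9}$$

Indeed, $\lambda,R,L$ are entries of $Z$. For $\varphi$, use $|\hat\varphi^2-\varphi^2|\le|z|(1+2|\lambda|+|z|)$ when $|z|\le1$, and $|\hat\varphi-\varphi|\le\varphi_{\max}$ otherwise.

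### 4.2 A Current Controller with Rectified Injection

Define

$$w(t)=A\left|\sin\frac{\pi(t-c_0)}\tau\right|,\qquad g(t,\phi)=\frac{w(t)}\phi+j\,\frac{2T^*(t)}{3p\phi^2}.\tag{10}$$

The signal $w$ vanishes and has a corner at each $c_k$. The ideal current and the tracking error are

$$i^\circ=g(t,\varphi)\psi,\qquad\tilde\imath=i-i^\circ.$$

Since $\frac32p\langle j\psi,i^\circ\rangle=T^*$, the injection produces no torque, and

$$|T_{\rm el}-T^*|\le\tfrac32p\,\varphi_{\max}|\tilde\imath|.\tag{11}$$

Let $\hat g=g(t,\hat\varphi)$, and let $\operatorname{sat}$ be the projection onto the disc of radius $2\varphi_{\max}$. The control law is

$$\sigma=y-\hat g\operatorname{sat}(\hat\psi),\qquad u=-\bar u\,\frac\sigma{\max\{|\sigma|,\varepsilon\}},\tag{12}$$

with voltage bound $\bar u>0$ and boundary layer $\varepsilon\in[0,1]$.

When $\varepsilon=0$ and $\sigma=0$, any $|u|\le\bar u$ is allowed, and the same $u$ enters the motor and the observer. The flow is affine in $u$. It is therefore a differential inclusion with compact convex values, measurable in time and upper semicontinuous in the state, so solutions exist [18]. They are forward complete, because $u$ is bounded and (3), (6) are linear in their states once their inputs are given. Our statements apply to every solution.

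Let $g_0$ bound $|g|$ for $\phi\in[\varphi_{\min},\varphi_{\max}]$, and set

$$h=\sigma-\tilde\imath=d+i^\circ-\hat g\operatorname{sat}(\hat\psi),\qquad I_1=5+12g_0\varphi_{\max},\qquad I_0=I_1+g_0\varphi_{\max}.$$

Then $|h|\le1+3g_0\varphi_{\max}$, so $\varepsilon+4|h|\le I_1$.

**Lemma 2.** *There are constants $\bar u^*$ and $c$, depending only on the data, such that the following hold for every $\bar u\ge\bar u^*$.*

*a) Wherever $|\tilde\imath|>\varepsilon+4|h|$, we have $\frac d{dt}|\tilde\imath|\le-\alpha I_1$. In particular,*
$$|\tilde\imath(t)|\le\max\{I_1,\ |\tilde\imath(0)|-\alpha I_1t\}.$$

*b) If $|i|\le I_0$ and $|\hat\psi|\le2\varphi_{\max}$ on $W_k$, then $|\sigma|\le\varepsilon+c\nu$ on $[t_k+\tau/4,t_{k+1})$.*

*Proof.* a) By (3),

$$L\dot{\tilde\imath}=u-R\tilde\imath+D_1,\qquad D_1=-Ri^\circ-\dot\psi-L\tfrac d{dt}i^\circ.$$

The term $D_1$ has a bound $\bar D_1$ depending only on the data. If $|\tilde\imath|>\varepsilon+4|h|$, then $|\sigma|>\varepsilon$, and (1) gives $\langle\tilde\imath/|\tilde\imath|,u\rangle\le-\bar u/2$. It suffices to take $\bar u\ge2(\bar D_1+L_{\max}\alpha I_1)$.

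b) Let $\sigma_0=i-\hat g(\hat\lambda-\hat Li)$. The saturation is inactive, so $\sigma=\sigma_0+(1+\hat g\hat L)d$. On $W_k$,

$$L\dot\sigma_0=\Gamma u+D_2,\qquad\Gamma=1-(L-\hat L)\hat g,$$

$$D_2=-(1+\hat g\hat L)(Ri+\dot\psi)+L\hat g\hat Ry-L\dot{\hat g}\,(\hat\lambda-\hat Li).$$

The hypotheses give bounds $|D_2|\le\bar D_2$ and $|\sigma_0(t_k)|\le S$ that depend only on the data. By (4),

$$\operatorname{Re}\Gamma=1-(L-\hat L)w/\hat\varphi\ \ge\ \Gamma_0:=1-A(L_{\max}-L_{\min})/\varphi_{\min}>0.$$

Both $|\Gamma|$ and $|1+\hat g\hat L|$ are at most $\Gamma_1:=1+g_0L_{\max}$.

Put $c'=\Gamma_1+4\Gamma_1^2/\Gamma_0$. If $|\sigma_0|>\varepsilon+c'\nu$, then $|\sigma|>\varepsilon$, and (1) yields

$$L\tfrac d{dt}|\sigma_0|\le-\bar u\left(\Gamma_0-\frac{2\Gamma_1^2\nu}{|\sigma_0|}\right)+\bar D_2\le-\frac{\bar u\Gamma_0}2+\bar D_2.$$

For $\bar u\ge(2/\Gamma_0)(\bar D_2+4L_{\max}S/\tau)$, the set $|\sigma_0|\le\varepsilon+c'\nu$ is reached within time $\tau/4$ and is not left during the window. Take $c=c'+\Gamma_1$. ∎

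Fix $\bar u\ge\bar u^*$. From here on, $C$ denotes constants that depend only on the data and on $\bar u$. In particular, they do not depend on $\rho$, $\varepsilon$, $\nu$ or the initial condition.

### 4.3 A Wrong Estimate Leaves a Residual

We first consider an estimate that has zero residual and is tracked exactly by the current loop. In the next lemma, $\kappa$ is the size of the estimation error, and $m,r,\ell$ are the normalized errors in stator flux, resistance and inductance. The case $\kappa=0$ is the linearized problem.

**Lemma 3.** *On an open interval containing $0$, let $w=A|\sin(\pi t/\tau)|$. Let $\omega$ be continuous with $\omega(0)\ne0$, and let $\psi\ne0$ solve $\dot\psi=j\omega\psi$. Let $\kappa\ge0$, $\hat\varphi>0$ and $r,\ell,a\in\mathbb R$ be constants. Let $q$ be real and continuous, and differentiable at $0$ if $\ell\ne0$. Suppose that continuous functions $i,m$ satisfy*

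$$\dot m=ri,\qquad \delta:=m+\ell i,\qquad\hat\psi:=\psi+\kappa\delta,$$

$$|\hat\psi|=\hat\varphi,\qquad i=(w+jq)\hat\psi/\hat\varphi,\qquad2\langle\psi,\delta\rangle+\kappa|\delta|^2=a.$$

*Then $r=\ell=a=0$ and $m\equiv0$.*

*Proof.* We have $\langle\hat\psi,i\rangle=\hat\varphi w$ and $|i|^2=w^2+q^2$. Substituting $m=\delta-\ell i$ gives

$$2\langle\psi,m\rangle+\kappa|m|^2=a-2\ell\hat\varphi w+\kappa\ell^2(w^2+q^2).\tag{13}$$

The left side is $\mathcal C^1$, and so is $w^2$. If $\ell\ne0$, then $q^2$ is differentiable at $0$, and (13) makes $w$ differentiable there. This is false, so $\ell=0$.

Differentiating (13) now gives

$$\omega b+r\hat\varphi w=0,\qquad b:=\langle j\psi,m\rangle\in\mathcal C^1.\tag{14}$$

Since $w(0)=0$ and $\omega(0)\ne0$, we have $b(0)=0$. Hence $\omega b$ is differentiable at $0$, with derivative $\omega(0)\dot b(0)$, although $\omega$ is only continuous. By (14), $rw$ is differentiable at $0$, so $r=0$.

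Thus $m$ is constant, and (14) gives $\langle j\psi,m\rangle=0$ near $0$. There $\psi$ takes two linearly independent values, so $m=0$. Finally, (13) gives $a=0$. ∎

Compactness turns this into a linear bound, valid for errors of every size.

**Lemma 4.** *There are $\varepsilon^*\in(0,1]$ and $C$, depending only on the data and $\bar u$, with the following property. If $\varepsilon\le\varepsilon^*$, the window $W_k$ is active, and $|i|\le I_0$ on $W_k$, then for every value of $\hat x(t_k)\in\mathcal X$,*

$$|z(t_k)|\le C\big(\|\operatorname{res}\|_{W_k}+\nu\big).$$

*Proof.* Suppose not. For each $n\geq1$ there is then a solution on an active window, with its own admissible parameters and signals, such that $\varepsilon_n\le1/n$, $|i_n|\le I_0$ and

$$|z_n|>n\big(\|\operatorname{res}_n\|_W+\nu_n\big).\tag{15}$$

Here time is shifted so that $W=[-\tau/2,\tau/2)$, and $z_n$ is the error at $-\tau/2$.

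*Boundedness.* Suppose that $|\hat\lambda_n(-\tau/2)|\to\infty$ along a subsequence. The signals $y_n$ and $\dot{\hat\lambda}_n$ are uniformly bounded. Hence both $|z_n|$ and $\operatorname{res}_n(t)$ equal $|\hat\lambda_n(-\tau/2)|^2(1+o(1))$, uniformly on $W$. This contradicts (15).

The numbers $\kappa_n=|\hat x_n(-\tau/2)-x_n(-\tau/2)|>0$ are therefore bounded. Since $Z(\cdot)$ is Lipschitz on bounded sets, (15) implies

$$\|\operatorname{res}_n\|_W/\kappa_n\to0,\qquad\nu_n/\kappa_n\to0,\qquad\nu_n\to0.\tag{16}$$

*Passage to the limit.* Define

$$(m_n,r_n,\ell_n,f_n)=\kappa_n^{-1}\big(\hat\lambda_n-\lambda_n,\ R_n-\hat R_n,\ L_n-\hat L_n,\ \hat\varphi_n-\varphi_n\big).$$

This vector has norm one at $-\tau/2$, and

$$\dot m_n=r_ni_n-\hat R_nd_n/\kappa_n,\qquad|\dot r_n|,|\dot f_n|\le\nu_n/\kappa_n,\qquad\dot\ell_n=0.$$

These functions are uniformly bounded and equi-Lipschitz. So are $x_n,\hat x_n,i_n,\psi_n,\omega_n,T_n^*$, because $|u_n|\le\bar u$. By the Arzelà–Ascoli theorem we may assume that they all converge uniformly, and that $\kappa_n\to\kappa\ge0$. We denote the limits by dropping the index.

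The limiting parameters and $r,\ell,f$ are constant. Moreover $\dot\psi=j\omega\psi$, $|\omega(0)|\ge\omega_{\min}$, $\dot m=ri$, and

$$|m(-\tau/2)|^2+r^2+\ell^2+f^2=1.\tag{17}$$

If $\ell\ne0$, then $L_{\min}<L_{\max}$. In that case the derivatives $\dot T_n^*$ are bounded and equi-Lipschitz, so $T^*$ is $\mathcal C^1$.

*The limiting residual.* We have $\hat\psi_n=\psi_n+\kappa_n\delta_n$, where

$$\delta_n=m_n+\ell_ni_n-\hat L_nd_n/\kappa_n\ \longrightarrow\ \delta:=m+\ell i$$

uniformly. Also,

$$\operatorname{res}_n/\kappa_n=2\langle\psi_n,\delta_n\rangle+\kappa_n|\delta_n|^2-f_n(\hat\varphi_n+\varphi_n).$$

By (16), it follows that $2\langle\psi,\delta\rangle+\kappa|\delta|^2=a$, where $a:=f(\hat\varphi+\varphi)$. Since $\kappa f=\hat\varphi-\varphi$, the limit $\hat\psi=\psi+\kappa\delta$ satisfies $|\hat\psi|=\hat\varphi\le\varphi_{\max}$.

*The limiting current.* For large $n$ we therefore have $|\hat\psi_n|\le2\varphi_{\max}$ on $W$. Lemma 2b gives $\sigma_n\to0$ on $[-\tau/4,\tau/2)$. On that interval,

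$$i=(w+jq)\hat\psi/\hat\varphi,\qquad q=2T^*/(3p\hat\varphi).$$

Lemma 3 now yields $r=\ell=a=0$ and $m=0$ near $0$. Hence $f=0$, and $\dot m=0$ gives $m=0$ on all of $W$. This contradicts (17). ∎

### 4.4 Main Result

**Theorem 1.** *Let Assumptions 1–2 hold. Fix $\alpha>0$ and any $A>0$ satisfying (4). There is $\bar u^*$, depending only on the data, such that every $\bar u\ge\bar u^*$ admits $\rho^*,\varepsilon^*>0$, depending only on the data and $\bar u$, with the following property.*

*Fix $\rho\in(0,\rho^*]$. For every $\Delta>0$ there is $K$ such that, for all $\varepsilon\in[0,\varepsilon^*]$ and $\nu\in[0,1]$, every solution of (3), (6), (8), (12) with*

$$\hat x(0)\in\mathcal X,\qquad P(0)\succeq0,\qquad|i(0)|+\|P(0)\|\le\Delta$$

*is bounded and satisfies, for all $t\ge0$,*

$$|z|+v+|\hat x-x|+|\hat\zeta-\zeta|\le K\big(e^{-\alpha t}E_0+\nu\big),\tag{18}$$

$$|\tilde\imath|\le K\big(e^{-\alpha t}(E_0+|\tilde\imath(0)|)+\nu\big)+\varepsilon,\tag{19}$$

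*where $E_0=|z(0)|+v(0)$.*

*Moreover, there is $K_\infty$, independent of the initial condition, such that the upper limits of the two left sides as $t\to\infty$ are at most $K_\infty\nu$ and $K_\infty\nu+\varepsilon$, respectively.*

Only the overshoot constant $K$ depends on $\Delta$; the tuning and the rate do not. For $\nu=0$, the estimates are asymptotically exact even with a continuous current law. For $\nu=\varepsilon=0$, (11) shows that the torque error also tends to zero exponentially.

*Proof.* Take $\bar u^*$ and $\varepsilon^*$ from Lemmas 2 and 4. Constants $C_\Delta$ may also depend on $\Delta$, and constants $K,K_1,K_2$ may depend on both $\Delta$ and $\rho$.

*Step 1: bounds that hold for any estimate.* By Lemma 2a, $|i|\le C_\Delta$ at all times. There is also a tick $t_*\le C_\Delta$ from which on $|\tilde\imath|\le I_1$ and $|i|\le I_0$. Equations (5) and (7) give $P\succeq0$ and $\|P\|\le C_\Delta$.

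The true flux satisfies $\dot\lambda=u-Ry+Rd$, and $HZ=|\psi-Ld|^2-\varphi^2$. Therefore

$$\dot Z=FZ+\varpi,\qquad|\varpi|+|HZ|\le C_\Delta\nu,\tag{20}$$

with $C$ in place of $C_\Delta$ for $t\ge t_*$. Using $|Z^TP\varpi|\le v\|P\|^{1/2}|\varpi|$, we find

$$\tfrac d{dt}v^2=-4\alpha v^2+(HZ)^2+2Z^TP\varpi\le-2\alpha v^2+C_\Delta\nu^2.$$

Consequently,

$$v(t)\le e^{-\alpha t}v(0)+C_\Delta\nu.\tag{21}$$

*Step 2: growth of the error.* The true state is a competitor in (8). At each tick, therefore,

$$\hat Z^TP\hat Z+\rho|\hat Z-\hat Z(t_k^-)|^2\le v^2+\rho|z(t_k^-)|^2+\nu^2.$$

It follows that

$$(\hat Z^TP\hat Z)^{1/2}\le\sqrt\rho\,|z(t_k^-)|+v+\nu,\qquad|z(t_k)|\le2|z(t_k^-)|+\frac{v+\nu}{\sqrt\rho}.\tag{22}$$

Between ticks, $\dot z=Fz-\varpi$. Put $B=14N$. For $t_*\le s\le t\le s+B\tau$ we obtain

$$|z(t)|\le C\Big(|z(s)|+\rho^{-1/2}\big(\nu+\max_{[s,t]}v\big)\Big),\tag{23}$$

and the same bound holds for $z(t^-)$ when $t>s$. On $[0,t_*]$, the same reasoning gives $|z|\le K(E_0+\nu)$.

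*Step 3: contraction over $B$ windows.* Let $t_k\ge t_*$, and put $\eta=\nu+\max_{[t_k,t_{k+B}]}v$. The block $[t_k,t_{k+B})$ contains 14 active windows, with indices $k_0<\dots<k_{13}$. Define

$$\xi_l=\Phi(t_k,t_{k_l})\,z(t_{k_l})\in\mathbb R^{13},\qquad\|\xi\|_l=\|H\Phi(\cdot,t_k)\xi\|_{W_{k_l}}.$$

On the block, $H$ and all transition matrices are bounded by $C$, so $\|\xi\|_l\le C|\xi|$. By (20), $|H\Phi(\cdot,t_{k_n})Z(t_{k_n})|\le C\nu$ on the block. Hence $\|\xi_n\|_l$ differs by at most $C\nu$ from

$$Q_{ln}:=\|H\Phi(\cdot,t_{k_n})\hat Z(t_{k_n})\|_{W_{k_l}}.$$

For $l=n$ we have $Q_{ll}=\|\operatorname{res}\|_{W_{k_l}}$. Lemma 4 then gives

$$|\xi_l|\le C(\|\xi_l\|_l+\nu).$$

For $l<n$, the window $W_{k_l}$ precedes $t_{k_n}$. Applying (7), (22) and (23) in turn,

$$Q_{ln}\le e^{2\alpha B\tau}(\hat Z^TP\hat Z)^{1/2}(t_{k_n})\le C\big(\sqrt\rho\,|z(t_k)|+\eta\big).$$

By Lemma 1, some $l$ satisfies $|z(t_{k_l})|\le C(\sqrt\rho\,|z(t_k)|+\eta)$. Applying (23) from $t_{k_l}$ to the end of the block gives

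$$|z(t_{k+B})|\le C_*\big(\sqrt\rho\,|z(t_k)|+\eta/\sqrt\rho\big),\tag{24}$$

where $C_*$ depends only on the data and $\bar u$.

Set $\theta=e^{-\alpha B\tau}$, and choose $\rho^*\in(0,1]$ with $C_*\sqrt{\rho^*}\le\theta^2$. By (21) and (24), the numbers $a_n=|z(t_*+nB\tau)|$ satisfy

$$a_{n+1}\le\theta^2a_n+K(\theta^nE_0+\nu),\qquad a_0\le K(E_0+\nu).$$

Summing the geometric series gives $a_n\le K(\theta^nE_0+\nu)$, with a larger $K$. With (23), this bounds $|z(t)|$ as in (18). The remaining terms of (18) follow from (21), (9) and

$$\hat\psi-\psi=(\hat\lambda-\lambda)+(L-\hat L)i-\hat Ld.\tag{25}$$

*Step 4: current tracking.* The map $\operatorname{sat}$ is 1-Lipschitz and fixes $\psi$, and $g$ is Lipschitz in its second argument. Thus (18) and (25) give $4|h|\le K_1(e^{-\alpha t}E_0+\nu)$ for some $K_1\ge1$. Put $K_2=K_1e^{\alpha t_*}$ and

$$G(t)=\varepsilon+K_2\big(e^{-\alpha t}(E_0+|\tilde\imath(0)|)+\nu\big).$$

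On $[0,t_*]$, Lemma 2a gives

$$|\tilde\imath|\le\max\{|\tilde\imath(0)|,\ \varepsilon+K_1(E_0+\nu)\}\le G.$$

After $t_*$ we have $|\tilde\imath|\le I_1$. Wherever $|\tilde\imath|>G$, Lemma 2a then gives

$$\tfrac d{dt}|\tilde\imath|\le-\alpha I_1\le-\alpha G\le\dot G.$$

Hence $|\tilde\imath|\le G$ at all times, which proves (19).

*Step 5: asymptotic gain.* Write (7) with initial time $t_*$. By (5), $|i|+\|P\|$ is eventually below a constant $\Delta_0$ that depends only on the data and $\bar u$. The assumptions are preserved by time shifts, and no constant depends on the clock phase. Restarting (18) and (19) with $\Delta=\Delta_0$ proves the last claim. ∎

To estimate the speed, apply (2) with $\Lambda=M+\omega_{\max}^2$ to the real and imaginary parts of $\hat\zeta$. Collect the two outputs in $\chi_2\in\mathbb C$, and set $\hat\omega=\langle j\hat\zeta,\chi_2\rangle$. This estimate is not used in (12).

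**Corollary 1.** *Under the conditions of Theorem 1, there is $K_\omega$, independent of the initial condition, such that*

$$\limsup_{t\to\infty}|\hat\omega-\omega|\le K_\omega\sqrt\nu.$$

*Proof.* The derivative $\dot\zeta$ is $\Lambda$-Lipschitz, and $\omega=\langle j\zeta,\dot\zeta\rangle$. For every $\eta>K_\infty\nu$, eventually $|\hat\zeta-\zeta|\le\eta$. By Section 2.3, eventually $|\chi_2-\dot\zeta|\le k_3\sqrt{2\eta}$ as well. Then

$$|\hat\omega-\omega|\le(1+\eta)k_3\sqrt{2\eta}+\omega_{\max}\eta.$$

Let $\eta\downarrow K_\infty\nu$ and use $\nu\le1$. ∎

The complete controller-observer consists of the flow (6), the reset (8), the reference (10), the voltage law (12) and the differentiator (2).

## 5. Limits of the Problem

Call a speed *persistently nonzero* if there are $T,\omega_0>0$ such that $\max_{[s,s+T]}|\omega|\ge\omega_0$ for all $s\ge0$.

We say that a causal controller-observer *locates the rotor robustly* if there are $T,\nu_0>0$ with the following property. Start it at any time $s\geq0$ from a fixed internal state, with $i(s)=0$, any $\zeta(s)$ and any noise $|d|\le\nu_0$. Then solutions exist on $[s,s+T]$, and all satisfy $|\hat\zeta-\zeta|<1$ at time $s+T$.

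**Proposition 1.** *Let $\omega$ be bounded and Lipschitz, and let Assumption 2a–c hold with constant parameters. A controller-observer that locates the rotor robustly exists if and only if $\omega$ is persistently nonzero.*

*Proof.* Suppose that $\omega$ is persistently nonzero and $M$-Lipschitz. Choose $\tau\le\omega_0/M$ and $N=\lceil T/\tau\rceil$. Any $N$ consecutive closed windows contain a time at which $|\omega|\ge\omega_0$, and this time is within $\tau/2$ of one of their midpoints. Assumption 1 thus holds with $\omega_{\min}=\omega_0/2$, and (18) gives the required property.

Conversely, suppose that the property holds, and that $\max_{[s,s+T]}|\omega|<R\nu_0/(2\varphi)$ for some $s$. Take a noise-free solution started at $s$, with voltage $u$, current $i$ and position $\zeta$. Let $i'$ be the current produced by the same voltage when the position is $-\zeta$ and $i'(s)=0$. Then

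$$L\tfrac d{dt}(i-i')=-R(i-i')-2j\omega\psi,$$

so $|i-i'|\le\nu_0$ on $[s,s+T]$. With noise $d=i-i'$, the second motor gives the same measurements as the first. The same estimate would then be at distance less than $1$ from both $\zeta$ and $-\zeta$, which is impossible. ∎

We next examine the rectification of $w$ and the sampling in Assumption 1b. Call two motors *indistinguishable along a run* if they produce the same pair $(u,i)$.

**Proposition 2.** *Let $\nu=0$, and let $L$ be known.*

*a) Suppose that $R_{\min}<R_{\max}$ and $\omega_{\min}<\omega_{\max}$. Remove the absolute value in (10). For all sufficiently small $A$, there are a torque reference and two motors with different resistances, satisfying Assumptions 1–2 with $N=1$, that are indistinguishable along a run in which the first has $i=i^\circ$.*

*b) Keep (10), and let $T^*=0$ and $\omega=\omega_1w$ with $\omega_1>0$. This speed is persistently nonzero. Along the run $i=i^\circ$, the motor is indistinguishable from motors with different, arbitrarily close, values of $R$ and $\varphi$.*

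*Proof.* By (3), two motors with the same inductance and current require the same voltage exactly when

$$\dot\psi'-\dot\psi=(R-R')i.\tag{26}$$

a) Take $R=R_{\max}$, $R'=R_{\min}$, $r=R-R'$, any admissible $\varphi$, and $\omega_0\in(\omega_{\min},\omega_{\max})$. Define

$$\beta=-\arcsin\frac{rw}{\varphi\omega_0},\qquad\omega=\omega_0-\dot\beta,\qquad q=\frac\varphi r(\omega_0\cos\beta-\omega),\qquad T^*=\tfrac32p\varphi q.$$

As $A\to0$, the functions $\beta$ and $q$ tend to zero uniformly, as does each of their derivatives. For small $A$, the reference $T^*$ and the speeds $\omega$ and $\omega_0$ are therefore admissible.

Set $\zeta=e^{j(\omega_0t-\beta)}$ and $\psi'=\varphi e^{j\omega_0t}$. Then

$$\dot\psi'-\dot\psi=j\varphi\zeta(\omega_0e^{j\beta}-\omega)=r(w+jq)\zeta=ri^\circ,$$

which is (26).

b) Here $i^\circ=w\zeta$. For small real $b\ne0$, put $\psi'=(1+jb)\psi$. This flux rotates at speed $\omega$ and has amplitude $\varphi\sqrt{1+b^2}$. Since $\dot\psi'-\dot\psi=-b\omega_1\varphi\,i^\circ$, equation (26) holds with $R'=R+b\omega_1\varphi$. ∎

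In both cases, an error-free closed-loop run with the first motor is also a closed-loop run with the second, and along it the resistance estimate stays wrong. No controller-observer can therefore admit that error-free run and also converge globally for both motors. Theorem 1 thus fails for a small unrectified sinusoid. Likewise, for a period $\tau$ fixed in advance, Assumption 1b cannot be replaced by persistently nonzero speed.

## 6. Conclusions and Future Work

Under Assumptions 1–2, an arbitrarily small rectified injection suffices for global, exponential reconstruction of the position and of all electrical parameters of a nonsalient PMSM. With a sliding-mode current loop, the torque is tracked exactly as well. These errors degrade linearly with noise and drift, and the speed error degrades with their square root. If the clock period may be chosen, the condition on the motion is the weakest that permits uniform, noise-robust position estimation.

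The results are theoretical, and we report no simulations. Explicit values for $\rho^*$ and $\varepsilon^*$, a cheaper replacement for the minimization (8), and the analysis of an outer speed loop remain open.
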